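\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\work}{\mathsf{work}}
\newcommand{\dig}{\mathsf{dig}}
\newcommand{\Wl}{\underline{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Limits on Asymptotic Skill in\\ Rational Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The skill of an agent is the fraction of the optimal remaining reward
that it collects. Sunehag and Hutter \cite{SH11} state that their
rational agent has skill tending to one whenever there are plans, one
for each starting time, with skill tending to one in every environment
of a countable class. We show that this can fail for every agent,
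randomized or not, and we determine exactly what can be guaranteed
instead. For deterministic environments and plans that take $H(k)$
steps from time $k$, the best guarantee is
$1-\liminf_k k^{-1/H(k)}$. If the depth is unrestricted and the
remaining reward is at most $\Gamma_k$, the best guarantee is one when
$\liminf_k\Gamma_k^{1/k}<1$ and zero otherwise. For stochastic
environments and plans with a regularly decreasing relative error
$O(\eps_k)$, it is $1-\limsup_k\eps_k^{1/H(k)}$. In each case we give a
class on which no agent does better and an agent that attains the
bound.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents
\newpage

\section{Introduction}

We ask how well a single agent can act when it always has a nearly
perfect plan. The setting is that of \cite[Section 4]{SH11}. The
environment is an unknown member of a countable class, there is no
discounting, and the total reward is finite. Since the reward still to
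come tends to zero, performance is measured by \emph{skill}, the ratio
of an agent's expected future reward to the best possible. The agent of
\cite{SH11} acts at each time according to a policy that maximizes
expected skill under its current beliefs. The asymptotic optimality
theorem of that article assumes policies $\pi_k$ whose skill from time
$k$ tends to one in every environment, and concludes that the skill of
the agent tends to one.

That theorem is modeled on the self-optimizing theorem of
\cite{Hut02,Hut05}. There the objective is time consistent, so the
policy chosen at time $k$ is the one that is carried out. Expected
skill is not time consistent, because every environment has its own
normalizer. The argument of \cite{SH11} bounds the skill of the policy
chosen at time $k$, but the agent only takes its first action. It is
well known that such a difference can cause procrastination
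\cite{Str55,Ake91,LH11b}. One might expect that the agent just needs to
commit to its plans. However, a plan that was nearly perfect when it
was adopted can have skill near zero a step later. We show that in
general no mixture of committing and replanning escapes both problems.

What can be achieved depends on the number $H(k)$ of steps that the
plan made at time $k$ needs. For deterministic environments, the
largest asymptotic skill that can always be guaranteed is
\[
  1-\liminf_{k\to\infty}k^{-1/H(k)}
  \;=\;
  \begin{cases}
    1 & \text{if } H(k)/\ln k\to0,\\
    1-e^{-1/c} & \text{if } H(k)/\ln k\to c\in(0,\infty),\\
    0 & \text{if } H(k)/\ln k\to\infty
  \end{cases}
\]
(Theorem \ref{thm:depth}). Nearly perfect plans of depth $\log_2k$, for
example, are worth a skill of exactly $1/2$. The agent of \cite{SH11}
can have skill tending to zero already at depth two, whatever its
prior. We also find exactly which rates of decay of the rewards restore
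perfect skill at all depths (Theorem \ref{thm:decay}), and the exact
guarantee for stochastic environments (Theorem \ref{thm:stoch}). In
the stochastic case, two environments and any unbounded depth suffice
to rule out every positive guarantee.

Other work on asymptotic optimality in general environments concerns
the \emph{difference} between optimal and achieved value, normalized by
one discount function shared by all environments. For that criterion,
deterministic policies fail on the class of all computable
deterministic environments \cite{LH11a}, while optimism succeeds on
finite classes \cite{SH12}. Randomization gets around the lower bound
of \cite{LH11a}. Thompson sampling converges in mean on every countable
class \cite{LLOH16}, and the agent of \cite{CCH19} converges almost
surely if the effective horizon is bounded. Our lower bounds are for
the ratio, and so do not conflict with these results. They apply to
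all randomized policies, and to classes that satisfy the
self-optimizing hypothesis. For a single known environment, the ratio
criterion goes back to positive dynamic programming \cite{Orn69}.

We borrow several devices. Hiding a reward behind a long run of costly
actions, available from an unknown time, is the idea of
\cite[Theorem 8]{LH11a}. Relying on the first consistent hypothesis is
from \cite{Gol67} and is also used in \cite{LH11a}. Replanning at
random times appears in economics \cite{Rob87}, and the expeditions of
\cite{CCH19} can likewise be abandoned at every step. The main new step
in the positive results is Proposition \ref{prop:persist}. It says that
a disagreement between two environments about the remaining value
persists under replanning. The agent can therefore afford to complete
its plans very rarely, and this is where the logarithm comes from.

Section \ref{sec:plans} defines plans and skill. Section \ref{sec:det}
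treats deterministic environments and Section \ref{sec:stoch}
stochastic ones.

\section{Plans and Policies for Classes of Environments}\label{sec:plans}

At time $t\geq1$ the agent takes an action $a_t$ and sees a percept
$j_t$, both from finite sets. The history is $h_t=a_1j_1\dots a_tj_t$
and the reward is $r(h_t)\geq0$, for a known function $r$. A policy
gives probabilities $\pi(a|h)$ and an environment gives probabilities
$\nu(j|ha)$. Either is deterministic if its probabilities are $0$ or
$1$. Together they define a measure $P^\pi_\nu$ on infinite histories.
A history is consistent with $\nu$ if $\nu$ gives each of its percepts
positive probability. All classes $\M$ of environments are countable.

\begin{definition}[Skill]
Let $V^\pi_\nu(h)$ be the expected total reward after $h$ and let
$V^*_\nu(h)=\sup_\pi V^\pi_\nu(h)$. We assume that
$0<V^*_\nu(h)<\infty$ whenever $h$ is consistent with $\nu$. The skill
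and the asymptotic skill of $\pi$ are
\[
  W^\pi_\nu(h)=\frac{V^\pi_\nu(h)}{V^*_\nu(h)},\qquad
  \Wl^\pi_\nu=\liminf_{k\to\infty}W^\pi_\nu(h_k).
\]
\end{definition}

\begin{definition}[Guarantee, Cap]
A policy $\pi$ guarantees $s$ on $\M$ if
$P^\pi_\nu(\Wl^\pi_\nu\geq s)=1$ for every $\nu\in\M$. The class $\M$
caps the skill at $s$ if every policy $\pi$ satisfies
\[
  \inf_{\nu\in\M}P^\pi_\nu(\Wl^\pi_\nu>s)=0.
\]
\end{definition}

A cap rules out any larger guarantee, even one that is only required to
hold with a small fixed probability. Throughout, $H$ is a nondecreasing
function from $\{0,1,\dots\}$ to $\{1,2,\dots\}$.

\begin{definition}[Plannable class]
A plan $\sigma_h$ at a history $h$ of length $k$ is an action tree
(deterministic policy) for the next $H(k)$ steps. Its deficit
$\delta_\nu(h)\in[0,1]$ is defined by writing its expected reward in
$\nu$ over these steps as $(1-\delta_\nu(h))V^*_\nu(h)$. A class $\M$
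is $H$-plannable if the plans can be chosen so that
$\delta_\nu(h_k)\to0$ for every $\nu\in\M$ and every infinite history
consistent with $\nu$. It is plannable if it is $H$-plannable for some
$H$.
\end{definition}

\begin{remark}
Plannability is the hypothesis of \cite{SH11}, that there are action
trees $\pi_k$ with $W^{\pi_k}_\nu(h_k)\to1$ along the histories
consistent with $\nu$. Plans clearly extend to such $\pi_k$.
Conversely, there are finitely many histories of length $k$. We can
therefore choose $H(k)$ so large that, in the first $k$ environments,
cutting $\pi_k$ off after $H(k)$ steps costs at most $1/k$ in skill.
\end{remark}

If $\sigma_{h_k}$ is followed for $i\leq H(k)$ steps and earns $R$ in
these steps, then
\begin{equation}\label{eq:bellman}
  (1-\delta_\nu(h_k))V^*_\nu(h_k)\;\leq\;
  E_\nu\big[R+V^*_\nu(h_{k+i})\big]\;\leq\;V^*_\nu(h_k).
\end{equation}
Indeed, the middle term is the supremum of the values of all policies
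that begin with these $i$ steps.

We will describe agents that toss private coins. Such an agent defines
a policy through the conditional probabilities of its actions given the
history. These do not depend on the environment, and the policy and the
agent generate the same distribution on histories.

We use two standard facts about a filtration $(\mathcal F_k)$
\cite{Wil91}. L\'evy's theorem says that
$E[X|\mathcal F_k]\to E[X|\mathcal F_\infty]$ almost surely for bounded
$X$. The conditional Borel--Cantelli lemma concerns events
$E_k\in\mathcal F_{k+1}$. Almost surely, infinitely many of them occur
if and only if $\sum_kP(E_k|\mathcal F_k)=\infty$, and in that case
$\sum_{k\leq n}1_{E_k}\sim\sum_{k\leq n}P(E_k|\mathcal F_k)$.

\section{Deterministic Environments}\label{sec:det}

We first define an agent, then a family of hard classes, and then show
that the two match.

\subsection{Replanning at Random}

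Let $\M$ be an enumerated $H$-plannable class of deterministic
environments, and fix weights $p_\nu>0$ that sum to one. The
\emph{leader} $\lambda(h)$ is the first environment consistent with
$h$. Let
\[
  \Delta(h)=\sum_{\nu\text{ consistent with }h}p_\nu\delta_\nu(h),
  \qquad
  \eta(h_k)=\sqrt{\Delta(h_k)}+\frac1{k+1}.
\]
As in \cite{SH11}, dominated convergence gives $\Delta(h_k)\to0$ along
every infinite history. We are free to let $\sigma_h$ minimize
$\Delta(h)$, which is the criterion of \cite{SH11} cut off at depth
$H$. What we change is when a new plan is adopted.

\begin{definition}[Replanning agent]\label{def:agent}
Let $1>q_0\geq q_1\geq\dots\geq0$. The agent adopts $\sigma_{h_0}$ at
time $0$. Suppose that it has followed the plan adopted at time $b$ up
to time $m>b$.
\begin{enumerate}
\item If $m=b+H(b)$, the plan is completed and the agent adopts
$\sigma_{h_m}$.
\item Otherwise, if $\lambda=\lambda(h_b)$ is consistent with $h_m$ and
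$V^*_\lambda(h_m)\leq\eta(h_b)V^*_\lambda(h_b)$, the plan is spent. The
agent keeps it with probability $q_i$, where $i$ is the number of plans
completed so far, and else adopts $\sigma_{h_m}$.
\item In all other cases the agent keeps its plan.
\end{enumerate}
In the first two cases we call $m$ a review time.
\end{definition}

Let $\mu\in\M$ be the true environment. On any trajectory the leader
can only move forward in the enumeration and never passes $\mu$. It
therefore settles on some $\lambda$ that is consistent with the whole
history. We write
\[
  x_k=V^*_\mu(h_k),\quad y_k=V^*_\lambda(h_k),\quad
  G_k=|x_k-y_k|,\quad M_k=\max(x_k,y_k),
\]
and $\eta_k=\eta(h_k)$, $d_k=\Delta(h_k)/\min(p_\mu,p_\lambda)$. Then
$d_k$ bounds the deficits in both $\mu$ and $\lambda$, and we have
$\eta_k\to0$ and $d_k=o(\eta_k)$.

Suppose that the plan adopted at $b$ is followed up to $m$ and earns
$R$. This reward is the same in both environments, so
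\eqref{eq:bellman} gives $x_b-R-x_m\in[0,d_bx_b]$ and
$y_b-R-y_m\in[0,d_by_b]$. Subtracting, we get
\begin{equation}\label{eq:gap}
  |G_m-G_b|\leq d_bM_b.
\end{equation}

\begin{proposition}[Disagreement persists]\label{prop:persist}
On every trajectory of the replanning agent, at least one of the
following holds.
\begin{enumerate}
\item[(a)] $G_b=o(\eta_by_b)$ as $b\to\infty$ through the times at which
a plan is adopted.
\item[(b)] Only finitely many plans are completed, and
$\liminf_kM_k^{1/k}\geq1$.
\end{enumerate}
\end{proposition}

\begin{proof}
If (a) fails, there is $\theta>0$ such that $G_b>2\theta\eta_by_b$ for
infinitely many adoption times $b$. Call such adoption times wide. Let
$c_k=d_k(1+1/(2\theta\eta_k))$, which tends to zero. Since
$M_b\leq G_b+y_b$, every wide $b$ satisfies $d_bM_b\leq c_bG_b$.

Take a wide $b$ so late that the leader has settled and
$c_k,\eta_k\leq1/2$ for all $k\geq b$. If the plan adopted at $b$ were
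completed, its reward would lie in both $[(1-d_b)x_b,x_b]$ and
$[(1-d_b)y_b,y_b]$. Then $G_b\leq d_bM_b\leq G_b/2$, which is
impossible since $G_b>0$. The plan is therefore replaced at a time $m$
when it is spent. By \eqref{eq:gap},
\[
  G_m\geq(1-c_b)G_b>\theta\eta_by_b\geq\theta y_m\geq2\theta\eta_my_m,
\]
so $m$ is wide too. By induction no later plan is completed. Applying
\eqref{eq:gap} to each plan in turn gives, for all $k\geq b$,
\[
  M_k\geq G_k\geq G_b\prod_{i=b}^k(1-c_i)=e^{-o(k)}.\qedhere
\]
\end{proof}

\begin{proposition}[Agreement gives skill]\label{prop:skill}
Suppose that, almost surely in $\mu$, alternative (a) holds and the
probability $q_i$ in use tends to a constant $q$. Then the policy $\pi$
of the replanning agent has $\Wl^\pi_\mu\geq1-q$ almost surely.
\end{proposition}

\begin{proof}
Let $\mathcal F_k$ be generated by $h_k$ and the coins tossed before
time $k$. Let $Z_k$ be the expected reward after time $k$ given
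$\mathcal F_k$. We first show that almost surely
\begin{equation}\label{eq:Z}
  Z_k\geq(1-q-o(1))\,x_k.
\end{equation}
We only consider plans adopted after the leader has settled.

\emph{Review times.} A plan adopted at time $m$ is certain to be
followed until the next review time. If it is then completed, it has
earned at least $(1-d_m)x_m$. If it is then spent, $\lambda$ is still
consistent, and by \eqref{eq:bellman} the plan has earned at least
$(1-d_m-\eta_m)y_m$. Hence $Z_m\geq(1-q-o(1))\min(x_m,y_m)$ along the
review times.

It remains to see that $x_m/y_m\to1$ along the review times. For
rational $\theta>0$, let $E_m\in\mathcal F_m$ be the event that $m$ is
a review time and
$|V^*_\mu(h_m)/V^*_{\lambda(h_m)}(h_m)-1|>\theta$. On $E_m$, a plan is
adopted at $m$ with conditional probability at least $1-q_0$. If
infinitely many $E_m$ occur, then by the conditional Borel--Cantelli
lemma almost surely infinitely many occur at adoption times. This
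contradicts (a).

\emph{Other times.} Suppose that $k$ is not a review time and that the
current plan was adopted at $b<k$. Then $y_k>\eta_by_b$, and
$b\to\infty$ as $k\to\infty$. By (a) we have $x_b\sim y_b$, and (a)
together with \eqref{eq:gap} gives $G_k=o(\eta_by_b)$. Thus
$x_k\geq\eta_by_b/2$ for large $k$, and so $d_bx_b=o(x_k)$.

Let $m$ be the next review time and $R'$ the reward in steps
$k+1,\dots,m$. Nothing random happens before $m$, so $Z_k=R'+Z_m$.
Apply \eqref{eq:bellman} to the plan adopted at $b$, using the upper
bound at time $k$ and the lower bound at time $m$. This gives
$R'+x_m\geq x_k-d_bx_b$. Therefore
\[
  Z_k\geq(1-q-o(1))(R'+x_m)\geq(1-q-o(1))\,x_k,
\]
which completes the proof of \eqref{eq:Z}.

Finally, let $Y_n=\inf_{k\geq n}Z_k/x_k\in[0,1]$. For $k\geq n$ we have
$W^\pi_\mu(h_k)=E[Z_k/x_k\,|\,h_k]\geq E[Y_n|h_k]$. L\'evy's theorem
gives $\Wl^\pi_\mu\geq E[Y_n|h_1,h_2,\dots]$. By \eqref{eq:Z}, $Y_n$
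increases to a limit of at least $1-q$, and monotone convergence
finishes the proof.
\end{proof}

\subsection{Locks}

Our examples have two actions, $\work$ and $\dig$, and two percepts,
$0$ and $1$. Working at time $t$ pays the wage $u_t=t/(t+1)!$. The
wages after time $k$ sum to $U_k=1/(k+1)!$, and all but a fraction
$1/(k+2)$ of this is paid in the next step. Digging pays nothing, but
it may lead to a prize that is much larger than the wages and loses its
value slowly. It is then always an excellent plan to work for one more
step and dig afterwards.

\begin{definition}[Lock class]
A lock is a set of nonempty finite action strings. It opens at time $t$
if it contains $a_1\dots a_t$. Given a lock and nonincreasing prizes
$\beta_t>0$, let
\[
  r(h_t)=u_t1_{\{a_t=\work\}}+\beta_tj_t.
\]
The lock class has one environment $\nu_S$ for each finite set $S$ of
positive integers. It outputs $j_t=1$ if and only if, for some
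$n\in S$, the time $t$ is the first one strictly after $n$ at which the
lock opens.
\end{definition}

Given an action string of length $k$, let $t_0>k$ be the earliest time
at which some continuation opens the lock. Let $t_1>k$ be the first
time at which the continuation $\work,\dig,\dig,\dots$ opens it. For a
policy $\pi$, define the event
\[
  D_q=\{\pi(\dig|h_k)\leq q\text{ for all large }k\}.
\]
We use two conditions, the second of which has a parameter
$\rho\in(0,1]$.
\begin{enumerate}
\item[(L1)] The time $t_1$ is always finite. Moreover
$\beta_{t_1}/\beta_{t_0}\to1$ and $U_k/\beta_{t_0}\to0$ as
$k\to\infty$, uniformly over the strings of length $k$.
\item[(L2)] For every policy, environment and $q\in(0,\rho)$, the lock
opens only finitely often, almost surely on $D_q$.
\end{enumerate}

\begin{proposition}[Locks cap the skill]\label{prop:lock}
Suppose that (L1) holds. Then the lock class is $H$-plannable for every
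$H$ such that $t_1\leq k+H(k)$ for all sufficiently long strings. In
each environment the deficits tend to zero uniformly over the
consistent histories. If (L2) also holds, the class caps the skill at
$1-\rho$.
\end{proposition}

\begin{proof}
We use the plan $\work,\dig,\dots,\dig$. Consider $\nu_S$ at a time
$k\geq n=\max S$, where $\max\emptyset=0$. If $S$ is empty or the lock
has opened in $(n,k]$, no prize remains. Then $V^*_{\nu_S}(h_k)=U_k$,
the deficit is $1/(k+2)$, and every policy satisfies
\begin{equation}\label{eq:wage}
  W^\pi_{\nu_S}(h_k)\leq\pi(\work|h_k)+\frac1{k+2}.
\end{equation}
Otherwise exactly one prize remains, and it is paid at the next
opening. Then $\beta_{t_0}\leq V^*_{\nu_S}(h_k)\leq\beta_{t_0}+U_k$,
and for large $k$ the plan earns at least $\beta_{t_1}$. The claims
about plans now follow from (L1).

Fix a policy $\pi$ and a nonempty $S$. Let $T$ be the supremum of the
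opening times, with $T=0$ if there are none. On $\{T=\infty\}$ the
bound \eqref{eq:wage} eventually applies, so $\Wl^\pi_{\nu_S}>1-\rho$
implies $D_q$ for some rational $q\in(0,\rho)$. By (L2) this has
probability zero. On $\{T\leq n\}$ a prize remains forever, and for
$k\geq n$
\[
  W^\pi_{\nu_S}(h_k)\leq U_k/\beta_{t_0}+P^\pi_{\nu_S}(T>n\,|\,h_k).
\]
By (L1) and L\'evy's theorem, this tends to zero almost surely on that
event. Hence
\begin{equation}\label{eq:window}
  P^\pi_{\nu_S}(\Wl^\pi_{\nu_S}>1-\rho)\leq
  P^\pi_{\nu_S}(\max S<T<\infty).
\end{equation}

Fix $l\geq1$ and let $n_1=1$. Given $S_i=\{n_1,\dots,n_i\}$, write
$P_i=P^\pi_{\nu_{S_i}}$ and choose $n_{i+1}>n_i$ with
$P_i(n_{i+1}<T<\infty)\leq1/l$. For $i\leq l$, the environments
$\nu_{S_i}$ and $\nu_{S_l}$ give the same percepts on every action
string with no opening after $n_{i+1}$. Thus $P_i(T\leq n)=P_l(T\leq n)$
for all $n\leq n_{i+1}$, and
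\[
  \sum_{i=1}^lP_i(n_i<T\leq n_{i+1})
  =\sum_{i=1}^lP_l(n_i<T\leq n_{i+1})\leq1.
\]
For some $S_i$ the right side of \eqref{eq:window} is therefore at most
$2/l$, and $l$ was arbitrary.
\end{proof}

The simplest lock already defeats the agent $\pi^p$ of \cite{SH11}. At
$h_k$, this agent takes the first action of an action tree $\pi$ that
maximizes $\sum_\nu p_\nu W^\pi_\nu(h_k)$, where the sum is over the
consistent environments.

\begin{corollary}[Procrastination]\label{cor:proc}
There is a class of deterministic environments, plannable with
$H\equiv2$, with the following properties.
\begin{enumerate}
\item For every positive prior $p$ and every way of breaking ties, the
skill of $\pi^p$ tends to zero in some environment.
\item Every deterministic policy has asymptotic skill zero in some
environment.
\end{enumerate}
\end{corollary}

\begin{proof}
Let the lock open at every $\dig$ and let $\beta_t=t^{-2}$. Then
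$t_0=k+1$ and $t_1=k+2$, so (L1) holds. Consider the histories whose
percepts are all $0$. By Proposition \ref{prop:lock} and dominated
convergence, the loss $\sum_\nu p_\nu(1-W^\pi_\nu(h_k))$ of
$\work,\dig,\dig,\dots$ tends to zero uniformly on them. By
\eqref{eq:wage}, a tree that starts with $\dig$ has loss at least
$p_{\nu_\emptyset}/2$. So there is $K\geq1$ such that $\pi^p$ works at
all such histories of length at least $K$. In $\nu_{\{K\}}$ it
therefore never digs after time $K$, and its skill at $k\geq K$ is at
most $(k+1)^2U_k\to0$.

A deterministic policy that digs infinitely often in $\nu_\emptyset$
has asymptotic skill zero there, by \eqref{eq:wage}. If it never digs
after time $K$, it acts the same way in $\nu_{\{K\}}$, where its skill
tends to zero.
\end{proof}

\subsection{The Depth of the Plans}

\begin{theorem}[Skill from plans of a given depth]\label{thm:depth}
Let $\rho=\liminf_kk^{-1/H(k)}$.
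\begin{enumerate}
\item On every $H$-plannable class of deterministic environments, some
policy guarantees $1-\rho$.
\item Some $H$-plannable class of deterministic environments, with two
actions and two percepts, caps the skill at $1-\rho$.
\end{enumerate}
In particular, perfect asymptotic skill can always be guaranteed if and
only if $\liminf_kH(k)/\ln k=0$.
\end{theorem}

\begin{proof}
1. We may assume that $\rho<1$. Use the replanning agent with
$q_i\in(\rho,1)$ decreasing to $\rho$. By Propositions
\ref{prop:persist} and \ref{prop:skill}, it is enough to show that
almost surely infinitely many plans are completed.

Condition on a plan being adopted at time $b$ after $i$ completions.
Choose $q'\in(\rho,q_i)$ and let $\alpha=\ln q_i/\ln q'<1$. There are
infinitely many $k$ with $k^{-1/H(k)}<q'$. Along these,
$H(k)=O(\ln k)$ and $q_i^{H(k)}>k^{-\alpha}$. For such $k>b$, the first
$\lfloor(k-b)/H(k)\rfloor$ plans from time $b$ on are all adopted
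before time $k$. Given that none of the earlier ones was completed,
each is completed with probability at least $q_i^{H(k)}$. The
probability of no further completion is thus at most
\[
  (1-k^{-\alpha})^{\lfloor(k-b)/H(k)\rfloor},
\]
which tends to zero along these $k$.

2. If $\rho=0$, the class $\{\nu_\emptyset\}$ will do. Otherwise
$H(k)\to\infty$. For $m\geq1$ let
\[
  L(m)=\max\big\{1,\ \min\{H(m-1)-1,\lceil\sqrt m\,\rceil\}\big\}.
\]
We say that there is a \emph{run from $m$}, ending at time $m+L(m)$, if
the actions $a_{m+1},\dots,a_{m+L(m)}$ are all $\dig$. Let the lock
open whenever a run ends, and let $\beta_t=t^{-2}$. Then
$k<t_0\leq t_1\leq k+1+L(k+1)$. The last quantity is $k+O(\sqrt k)$,
which gives (L1), and it is at most $k+H(k)$ for large $k$.

For (L2), let $0<q<q'<\rho$ and $\alpha=\ln q/\ln q'>1$. For large $k$
we have $k^{-1/H(k)}>q'$, and so $q^{H(k)}<k^{-\alpha}$. Therefore
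\[
  \sum_mq^{L(m)}\leq\sum_m\big(q^{H(m-1)-1}+q^{\sqrt m}\big)<\infty.
\]
The event that there is a run from $m$, each of whose actions was taken
with conditional probability at most $q$, has probability at most
$q^{L(m)}$. Almost surely only finitely many of these events occur. On
$D_q$ all sufficiently late runs are of this kind, so (L2) holds and
Proposition \ref{prop:lock} applies.
\end{proof}

\subsection{The Decay of the Rewards}

We now put no bound on the depth and restrict the rewards instead. Let
$\Gamma_k>0$ be nonincreasing with limit zero. A class is
\emph{$\Gamma$-bounded} if $V^*_\nu(h_k)\leq\Gamma_k$ for all its
environments and all consistent histories. For example, rewards in
$[0,1]$ multiplied by summable discounts $\gamma_t$ give a
$\Gamma$-bounded class with $\Gamma_k=\sum_{t>k}\gamma_t$.

\begin{theorem}[Zero-one law for decay]\label{thm:decay}
\leavevmode
\begin{enumerate}
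\item If $\liminf_k\Gamma_k^{1/k}<1$, then on every plannable
$\Gamma$-bounded class of deterministic environments, some
deterministic policy guarantees $1$.
\item Otherwise, some plannable $\Gamma$-bounded class of deterministic
environments caps the skill at $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Use the replanning agent with all $q_i=0$. Since $M_k\leq\Gamma_k$,
alternative (b) of Proposition \ref{prop:persist} is impossible.
Proposition \ref{prop:skill} applies with $q=0$.

2. Here $g_t=\ln(t^2/\Gamma_t)=o(t)$, so
$e_t=1/t+\sup_{i\geq t}|g_i|/i$ decreases to zero. Let
\[
  \beta_t=\exp\Big(-\sum_{i=1}^te_i\Big),\qquad
  \psi(t)=\sum_{i=1}^t\sqrt{e_i}.
\]
Then $\beta_t\leq e^{-te_t}\leq\Gamma_t/t^2$, while $\psi(t)\to\infty$
and $\psi(t)=o(t)$. Let $N_t$ be the number of $\work$ actions up to
time $t$, and let the lock open at $t$ if $N_t\leq\psi(t)$. For $q<1$,
the conditional Borel--Cantelli lemma gives $\liminf_tN_t/t\geq1-q$
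almost surely on $D_q$. So (L2) holds with $\rho=1$.

The times $t_0$ and $t_1$ are the first $t>k$ with $\psi(t)\geq N_k$
and with $\psi(t)\geq N_k+1$, respectively. Once $e_k\leq1$, the
increments of $\psi$ are at most one, and hence
\[
  \psi(t_1)-\psi(t_0)\leq2,\qquad \psi(t_0)-\psi(k)\leq k+1.
\]
Since $e_i\leq\sqrt{e_k}\sqrt{e_i}$ for $i>k$, it follows that
\[
  \ln\frac{\beta_{t_0}}{\beta_{t_1}}\leq2\sqrt{e_k}\to0,\qquad
  \ln\frac1{\beta_{t_0}}\leq\sum_{i=1}^ke_i+(k+1)\sqrt{e_k}=o(k).
\]
This proves (L1). There are finitely many strings of each length, so
some $H$ satisfies $t_1\leq k+H(k)$, and Proposition \ref{prop:lock}
applies. Finally,
$V^*_{\nu_S}(h_k)\leq U_k+\sum_{t>k}\beta_t\leq U_k+2\Gamma_k
=O(\Gamma_k)$, uniformly in $S$. Multiplying all rewards by a small
constant makes the class $\Gamma$-bounded and changes no skill or
deficit.
\end{proof}

\section{Stochastic Environments}\label{sec:stoch}

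Proposition \ref{prop:persist} relies on two consistent environments
paying the same rewards. Stochastic environments can have very
different expected rewards and still never be told apart. The errors of
successive plans then accumulate, and their size enters the answer.

\begin{definition}[Accuracy]
An accuracy is a nonincreasing sequence $\eps_k\in(0,1)$ with limit
zero such that $k\eps_k$ is nondecreasing. A class is
$(H,\eps)$-plannable if there are plans of depth $H$ and constants
$C_\nu$ such that $\delta_\nu(h_k)\leq C_\nu\eps_k$ for all its
environments $\nu$ and all $h_k$ consistent with $\nu$.
\end{definition}

\begin{theorem}[Skill in stochastic environments]\label{thm:stoch}
Let $\eps$ be an accuracy and let $\rho=\limsup_k\eps_k^{1/H(k)}$.
\begin{enumerate}
\item On every $(H,\eps)$-plannable class, some policy guarantees
$1-\rho$.
\item If $\rho>0$, there is an $(H,\eps)$-plannable class of two
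environments such that every policy has, in one of them, asymptotic
skill at most $1-\rho$ with probability at least $1/3$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
We may assume that $\rho<1$, so that $H(b)=O(\ln(1/\eps_b))$. Let
\[
  \kappa_b=\eps_b\ln^2\eps_b\in(0,1),\qquad q_b=\kappa_b^{1/H(b)}.
\]
Since $\ln\kappa_b/\ln\eps_b\to1$, we have $\limsup_bq_b=\rho$. After
each step of a plan adopted at time $b$, the agent keeps the plan with
probability $q_b$ and otherwise adopts a fresh one. It also adopts a
fresh plan when the old one is completed.

The lifetime $\tau$ of the plan is independent of the percepts, and
$P(\tau=H(b))\geq\kappa_b$. For large $b$,
\[
  \kappa_b\geq H(b)\eps_b\geq\sum_{k=b}^{b+H(b)-1}\eps_k.
\]
As $\eps_k\geq\eps_1/k$, the sum of $\kappa_b$ over the adoption times
diverges. From any starting time, some plan is therefore almost surely
completed.

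Fix the true environment $\mu$. Let $\ell(b)\in[0,1]$ be the largest
fraction of $V^*_\mu(h_b)$ that the agent loses in expectation when it
starts with a fresh plan at a consistent history $h_b$. Given
$\tau=H(b)$, it loses a fraction at most $C_\mu\eps_b$. Given
$\tau=i<H(b)$, it earns at least
$E_\mu[R+(1-\ell(b+i))V^*_\mu(h_{b+i})]$, so by \eqref{eq:bellman} it
loses a fraction at most $C_\mu\eps_b+\ell(b+i)$. Thus
\[
  \ell(b)\leq C_\mu\eps_b+\sum_{i<H(b)}P(\tau=i)\,\ell(b+i).
\]
Fix $b_0$ and let $c=C_\mu/\ln^2\eps_{b_0}$. For $b\geq b_0$ we have
$C_\mu\eps_b\leq c\,P(\tau=H(b))$, and so
\[
  \ell(b)-c\leq\sum_{i<H(b)}P(\tau=i)\,(\ell(b+i)-c).
\]
Iterating $n$ times bounds $\ell(b_0)-c$ by the probability that none
of the first $n$ plans is completed. This tends to zero, so
$\ell(b_0)\leq C_\mu/\ln^2\eps_{b_0}$ for every $b_0$.

The plan in force on reaching time $k$ was adopted at some $b$ with
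$b+H(b)\geq k$, and the least such $b$ tends to infinity with $k$.
Whatever has happened, a fresh plan is therefore adopted at $k$ with
probability at least $1-\rho-o(1)$. Hence
$W^\pi_\mu(h_k)\geq(1-\rho-o(1))(1-\ell(k))$, which proves the claim.
\end{proof}

\begin{proof}[Proof of part 2]
Since $\rho>0$, we have $H(k)\to\infty$. Define runs as in the proof of
Theorem \ref{thm:depth}, now with $L(m)=\max\{1,H(m-1)-1\}$. The reward
is $j_t\in\{0,1\}$. The actions determine two stakes, which start at
$A_0=B_0=1/3$:
\[
  A_t=\eps_tA_{t-1},\qquad
  B_t=\begin{cases}
    \eps_tB_{t-1}&\text{if a run ends at }t,\\
    (1-\eps_t)B_{t-1}&\text{if }a_t=\work,\\
    B_{t-1}&\text{otherwise.}
  \end{cases}
\]
In the environment $\mu$, the conditional probability of $j_t=1$ is
$A_{t-1}-A_t$ if $a_t=\work$, and zero otherwise. In $\nu$ it is
$B_{t-1}-B_t$ if a run ends at $t$, and zero otherwise. The sums of
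these probabilities after time $k$ are at most $A_k$ and $B_k$, with
equality for always working and always digging, respectively. So
$V^*_\mu(h_k)=A_k$ and $V^*_\nu(h_k)=B_k$. For large $k$, the plan
$\work,\dig,\dots,\dig$ earns at least $(1-\eps_k)A_k$ in $\mu$ and
$(1-\eps_k)^2B_k$ in $\nu$. The class $\{\mu,\nu\}$ is therefore
$(H,\eps)$-plannable.

Fix a policy $\pi$ and let $D$ be the union of the events $D_q$ over
rational $q\in(0,\rho)$. Let $P_0$ be the distribution of the history
when all percepts are $0$. Along any action sequence, each environment
outputs only zeros with probability at least $2/3$. Hence
$P^\pi_\mu\geq\frac23P_0$ and $P^\pi_\nu\geq\frac23P_0$, and either
$P^\pi_\mu(D^c)\geq1/3$ or $P^\pi_\nu(D)\geq1/3$. Since
$W^\pi_\mu(h_k)\leq\pi(\work|h_k)+\eps_{k+1}$, we have
$\Wl^\pi_\mu\leq1-\rho$ on $D^c$. It remains to show, for each
$q\in(0,\rho)$, that $\Wl^\pi_\nu=0$ holds $P^\pi_\nu$-almost surely on
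$D_q$.

Let $F_n$ be the event that $\pi(\dig|h_m)\leq q$ for all $m\geq n$.
Fix an integer $K>3$. For $k\geq1$ let $N=\lceil1/\eps_k\rceil$,
$n=k+1$ and $n'=k+KN$, and suppose that $a_n=\work$. The sum of the
reward probabilities after time $n$ is at most $B_n$. If there is no
run from any $m\in[n,n')$, then no run ends in $(n,n']$, and the sum is
at most
\[
  B_{n'}=B_n\prod_{t=n+1}^{n'}\big(1-\eps_t1_{\{a_t=\work\}}\big).
\]
For $m\geq n$, the probability given $h_n$ that $F_n$ holds and there
is a run from $m$ is at most $q^{H(k)-1}$. On $F_n$, each action is
$\work$ with conditional probability at least $1-q$. Conditioning one
step at a time in the product, we get
\begin{equation}\label{eq:three}
  W^\pi_\nu(h_n)\leq P^\pi_\nu(F_n^c|h_n)+KNq^{H(k)-1}
  +\prod_{t=n+1}^{n'}\big(1-(1-q)\eps_t\big).
\end{equation}

The events $F_n$ increase to $D_q$, so by L\'evy's theorem the first
term tends to zero almost surely on $D_q$. For the second term, choose
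$q'\in(q,\rho)$. The set $I$ of those $k$ with $\eps_k>(q')^{H(k)}$ is
infinite, and along $I$ the term is $O((q/q')^{H(k)})\to0$. For the
third term, monotonicity of $k\eps_k$ gives
\[
  \frac1{\eps_{k+i}}\leq\frac1{\eps_k}+\frac i{k\eps_k}
  \leq\frac{N+i}{\eps_1},
  \qquad\text{so}\qquad
  \sum_{i=2}^{KN}\eps_{k+i}\geq\eps_1\ln\frac K3 .
\]
The third term is thus at most $(3/K)^{(1-q)\eps_1}$.

By the conditional Borel--Cantelli lemma, almost surely on $D_q$ we
have $a_{k+1}=\work$ for infinitely many $k\in I$. Then
\eqref{eq:three} gives $\Wl^\pi_\nu\leq(3/K)^{(1-q)\eps_1}$. Letting
$K\to\infty$ finishes the proof.
\end{proof}

For example, suppose that $H(k)\sim c\ln k$ and that $\eps_k$ is of
order $k^{-\alpha}$ with $0<\alpha\leq1$. The best guarantee is then
$1-e^{-\alpha/c}$, whereas deterministic environments allow
$1-e^{-1/c}$ at every accuracy. If no rate is imposed, as in
\cite{SH11}, any growth of the depth is too much.

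\begin{corollary}[Two environments]
For every unbounded $H$ there is an $H$-plannable class of two
stochastic environments on which no policy guarantees any $s>0$.
\end{corollary}

\begin{proof}
Let $\eps_k=\frac12\max_{1\leq i\leq k}\sqrt{i/k}\,/H(i)$ for $k\geq1$,
and $\eps_0=\eps_1$. This sequence is nonincreasing with limit zero,
and $\sqrt k\,\eps_k$ is nondecreasing, so it is an accuracy. Since
$\eps_k^{1/H(k)}\geq(2H(k))^{-1/H(k)}\to1$, Theorem \ref{thm:stoch}
applies with $\rho=1$.
\end{proof}

\section{Conclusions}

Having a nearly perfect plan at every time does not imply that any
agent has good asymptotic skill. In our examples, an agent that keeps
its skill above $s$ must be ready to drop its plan with probability
about $s$ at every step. It then completes a plan of depth $H$ with
probability about $(1-s)^H$. In deterministic environments completions
only have to happen infinitely often, and in stochastic environments
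they have to outpace the errors of the plans. These two requirements
give the exact guarantees. For deterministic environments, the
conclusion of \cite{SH11} can be recovered, by an agent that replans
less eagerly, when the plans have sublogarithmic depth or the rewards
decay exponentially. Theorems \ref{thm:depth} and \ref{thm:decay} show
that either condition is needed only along a subsequence and cannot be
weakened further.

\begin{small}
\begin{thebibliography}{LLOH16}

\bibitem[Ake91]{Ake91}
G.~A. Akerlof. Procrastination and obedience.
\emph{American Economic Review}, 81(2):1--19, 1991.

\bibitem[CCH19]{CCH19}
M.~K. Cohen, E.~Catt, and M.~Hutter. A strongly asymptotically optimal
agent in general environments. In \emph{Proc.\ IJCAI}, 2019.
arXiv:1903.01021.

\bibitem[Gol67]{Gol67}
E.~M. Gold. Language identification in the limit.
\emph{Information and Control}, 10(5):447--474, 1967.

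\bibitem[Hut02]{Hut02}
M.~Hutter. Self-optimizing and Pareto-optimal policies in general
environments based on Bayes-mixtures. In \emph{Proc.\ COLT}, 2002.
arXiv:cs/0204040.

\bibitem[Hut05]{Hut05}
M.~Hutter. \emph{Universal Artificial Intelligence}. Springer, 2005.

\bibitem[LH11a]{LH11a}
T.~Lattimore and M.~Hutter. Asymptotically optimal agents. In
\emph{Proc.\ ALT}, pages 368--382, 2011. arXiv:1107.5537.

\bibitem[LH11b]{LH11b}
T.~Lattimore and M.~Hutter. Time consistent discounting. In
\emph{Proc.\ ALT}, pages 383--397, 2011. arXiv:1107.5528.

\bibitem[LLOH16]{LLOH16}
J.~Leike, T.~Lattimore, L.~Orseau, and M.~Hutter. Thompson sampling is
asymptotically optimal in general environments. In \emph{Proc.\ UAI},
2016. arXiv:1602.07905.

\bibitem[Orn69]{Orn69}
D.~Ornstein. On the existence of stationary optimal strategies.
\emph{Proc.\ Amer.\ Math.\ Soc.}, 20:563--569, 1969.

\bibitem[Rob87]{Rob87}
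W.~Roberds. Models of policy under stochastic replanning.
\emph{International Economic Review}, 28(3):731--755, 1987.

\bibitem[SH11]{SH11}
P.~Sunehag and M.~Hutter. Axioms for rational reinforcement learning.
In \emph{Proc.\ ALT}, 2011. arXiv:1107.5520.

\bibitem[SH12]{SH12}
P.~Sunehag and M.~Hutter. Optimistic agents are asymptotically optimal.
arXiv:1210.0077, 2012.

\bibitem[Str55]{Str55}
R.~H. Strotz. Myopia and inconsistency in dynamic utility maximization.
\emph{Review of Economic Studies}, 23(3):165--180, 1955.

\bibitem[Wil91]{Wil91}
D.~Williams. \emph{Probability with Martingales}. Cambridge University
Press, 1991.

\end{thebibliography}
\end{small}

\end{document}
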